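# Sharp Rademacher Bounds for Collective Inference: A Phase Transition in Associative Markov Networks

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Collective models are often trained on a few very large structures, such as a handful of images or a single network. London, Huang and Getoor [15] proposed that learning from $m$ examples of size $n$ can converge at rate $\mathrm{O}(1/\sqrt{mn})$. Among other conditions, this requires the Rademacher complexity of the *vector of joint predictions* to have that order. They suggested that relational Markov random fields (MRFs) should qualify, since their potentials are linear and norm-bounded linear predictors have this complexity in any dimension [13]. Later bounds that decay with $n$ use covering numbers or PAC-Bayes analysis and assume that inference is stable [16, 17]. The Rademacher bounds of [7, 19] concern margin losses and obtain their decay from $m$, while those of [8] allow dependent data but concern pointwise predictors. None of these determines the complexity of collective inference itself.

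In this paper, we determine this complexity up to constant factors, for all $m$ and $n$. We consider exact marginal inference in binary associative Markov networks [22], with norm-bounded weights and worst-case norm-bounded features of arbitrary dimension. The answer depends on whether the bound $J$ on the edge weights is below, at or above the critical coupling $J_c$ of the underlying Ising model. For a single example, it is as follows.

| | $J<J_c$ | $J=J_c$ | $J>J_c$ |
|---|---|---|---|
| Images (square grids) | $n^{-1/2}$ | $n^{-9/46}$ | $n^{-1/6}$ |
| Networks (weighted degree at most 1) | $n^{-1/2}$ | $n^{-3/10}$ | $n^{-1/6}$ |

Thus, for these classes, the analogy with linear prediction holds exactly when $J<J_c$. The slower rates reflect the difficulty of learning. For a fixed input and independent labels, they are the minimax rates of excess Hamming risk among learners that return a model in the class.

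The upper bounds follow from a contraction inequality for the mean map of an exponential family, which remains useful when inference is very unstable. Its proof combines Gaussian transportation [21] with the information-theoretic control of selection bias [20] and the covering argument of Yang and Barron [24]. To apply it to images, we use the correlation inequality of Ding, Song and Sun [9], whose uniformity in the external field was also exploited in [2]. Phase transitions are known to affect structure learning [3] and signal detection [18] when the *data* follow an Ising model. In our setting the labels can be independent, and the transition comes from the *predictor*.

## 2 Preliminaries

An *input* $\mathbf{x}$ consists of a graph $G\triangleq(V,E)$, edge scales $p_e>0$, and features. The graph is a disjoint union of $m$ examples with $n$ nodes each, and $N\triangleq mn$. Each node has a feature $x_i\in\mathbb{R}^d$ with $\|x_i\|\le1$. Each edge has a feature $x_e\in\mathbb{R}^d_{\ge0}$ with $\|x_e\|\le p_e$. The dimension $d$ is unrestricted, and $\|\cdot\|$ denotes the Euclidean or operator norm. We consider two families of inputs.

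- **Images.** Each example is a $\sqrt n\times\sqrt n$ grid, and $p_e=1$. Here $J_c\triangleq\frac12\ln(1+\sqrt2)$.
- **Networks.** Each example is an arbitrary graph, and $\sum_{e\ni i}p_e\le1$ for every $i$. Here $J_c\triangleq1$.

We fix a family and a number $J>0$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on these choices.

**Definition 1.** For weights $u\in\mathbb{R}^d$ and $v\in\mathbb{R}^d_{\ge0}$, let $\xi\in\{\pm1\}^V$ have distribution
$$\mathbb{P}(\xi=y)\propto\exp\Big(\sum_{i\in V}\langle u,x_i\rangle y_i+\sum_{e=\{i,j\}\in E}\langle v,x_e\rangle y_iy_j\Big),$$
and let $h_{u,v}(\mathbf{x})\triangleq\mathbb{E}[\xi]$. Define $\mathcal{H}_J\triangleq\{h_{u,v}:\|u\|\le1,\ \|v\|\le J\}$.

We use marginal inference because maximum a posteriori inference is invariant to scaling the weights. With orthonormal node features it realizes every labeling, whatever the norm bound.

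It is convenient to write the model as $P_\theta(y)\propto\exp\langle\theta,T(y)\rangle$, with mean map $\mu(\theta)\triangleq\mathbb{E}_\theta[T(\xi)]$. The coordinates are indexed by *cliques*, by which we mean nodes and edges:
$$T_i(y)\triangleq y_i,\qquad T_e(y)\triangleq\sqrt{p_e}\,y_iy_j,\qquad \theta_i\triangleq\langle u,x_i\rangle,\qquad\theta_e\triangleq\langle v,x_e\rangle/\sqrt{p_e}.$$
In both families, $\sum_ep_e\le2N$, so $\|T(y)\|^2\le3N$. The set $K_{\mathbf{x}}$ of parameters realized by $\mathcal{H}_J$ lies in the convex set
$$\mathcal{K}\triangleq\{\theta:\theta_i\in\mathbb{R},\ 0\le\theta_e\le J\sqrt{p_e}\}.$$

The true labels $\mathbf{Y}\in\{\pm1\}^V$ need not follow the model. For a loss $\ell$, let $L(h,\mathbf{Y})\triangleq\frac1N\sum_i\ell(Y_i,h(\mathbf{x})_i)$ and $\overline L(h)\triangleq\mathbb{E}[L(h,\mathbf{Y})]$. *Throughout, the risk $\overline L$ is conditional on the input.* A loss is *$\lambda$-admissible* if it is $\lambda$-Lipschitz in its second argument. The *Hamming loss* is $\ell(y,\hat y)\triangleq(1-y\hat y)/2$, the error probability of a label drawn from the predicted marginal.

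### 2.1 Gaussian Inequalities

Let $g$ be a standard Gaussian vector. The *width* of a bounded set $K$ is $w(K)\triangleq\mathbb{E}\sup_{\theta\in K}\langle g,\theta\rangle$. A centered random vector $Z$ is *$\tau$-subgaussian* if $\mathbb{P}\{|\langle z,Z\rangle|\ge t\}\le2e^{-t^2/(2\tau^2)}$ for all unit vectors $z$ and all $t>0$. We use four standard results, with universal constants; see [23] for the first three and [21] for the last.

- **(G1)** If $F$ is $\chi$-Lipschitz, then $w(F(K))\le\chi\,w(K)$ (Sudakov–Fernique).
- **(G2)** $K$ contains a $\delta$-net of log-cardinality $\lesssim w(K)^2/\delta^2$ (Sudakov).
- **(G3)** If $Z$ is $\tau$-subgaussian, then $\mathbb{E}\sup_{\theta\in K}\langle Z,\theta\rangle\lesssim\tau\,w(K)$ (Talagrand).
- **(G4)** Any random vector $Z$ can be coupled with $g$ so that $\mathbb{E}\|Z-g\|^2\le2\,\mathrm{KL}(\mathrm{law}(Z)\,\|\,\mathrm{law}(g))$ (Talagrand).

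For independent labels, $\mathbf{Y}-\mathbb{E}\mathbf{Y}$ is $1$-subgaussian. For dependent labels, one can take $\tau$ to be the operator norm of their coupling matrix $\mathbf{\Theta}$ [5, Theorem 1].

### 2.2 Correlation Inequalities

For $\theta\in\mathcal{K}$, the distribution $P_\theta$ is a ferromagnetic Ising model, with *fields* $\theta_i$ and *couplings* $\sqrt{p_e}\theta_e\in[0,Jp_e]$. Conditioning on some spins gives another such model, with modified fields. We recall two classical facts [11].

- By the *FKG inequality*, increasing functions are positively correlated, and their conditional expectations increase with the conditioned spins.
- By *Griffiths' inequalities*, when the fields are nonnegative, expectations of products of spins are nonnegative. They do not decrease when couplings are raised or spins are fixed to $+1$.

The next result reduces arbitrary fields to zero fields.

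**Theorem 1** ([9, Theorem 1.1 and Corollary 1.3]). *Consider a finite ferromagnetic Ising model with arbitrary fields, and let $\mathbb{E}^0$ refer to the same couplings with zero fields. For all nodes $i,j$ and every set of nodes $U\not\ni i$,*
$$\mathbb{E}[\xi_i\mid\xi_U\equiv1]-\mathbb{E}[\xi_i\mid\xi_U\equiv-1]\le2\,\mathbb{E}^0[\xi_i\mid\xi_U\equiv1],\qquad\mathrm{Cov}(\xi_i,\xi_j)\le\mathbb{E}^0[\xi_i\xi_j].$$

Let $a_r$ be the expected spin at the origin in the zero-field model on $[-r,r]^2\cap\mathbb{Z}^2$, with all couplings equal to $J$ and all outside spins fixed to $+1$. By [1] and [6, Theorem 1.2], respectively,
$$a_r\lesssim e^{-cr}\quad\text{if }J<J_c,\qquad\qquad a_r\lesssim(1+r)^{-1/8}\quad\text{if }J=J_c,\tag{1}$$
where $c>0$ depends on $J$.

## 3 Generalization

We measure complexity as in [15].

**Definition 2.** For independent uniform signs $\sigma_i$, the *empirical Rademacher complexity* of $\mathcal{H}$ is
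$$\mathfrak{R}(\mathcal{H},\mathbf{x})\triangleq\mathbb{E}\Big[\sup_{h\in\mathcal{H}}\Big|\frac1N\sum_{i\in V}\sigma_ih(\mathbf{x})_i\Big|\Big].$$

All of our rates are governed by one exponent. Define
$$\gamma\triangleq\begin{cases}0&J<J_c,\\7/8&J=J_c,\text{ images},\\1/2&J=J_c,\text{ networks},\\1&J>J_c,\end{cases}\qquad\qquad\rho(m,n)\triangleq\frac{\min\{n,\ (mn)^{1/(2+\gamma)}\}^{\gamma}}{\sqrt{mn}}.$$

**Theorem 2.** *Fix $J>0$ and either family of inputs. For any $m\ge1$ and any $n\ge1$ (a perfect square, for images),*
$$\sup_{\mathbf{x}}\mathfrak{R}(\mathcal{H}_J,\mathbf{x})\asymp\rho(m,n),$$
*where the supremum is over inputs in the family, of any feature dimension.*

Setting $m=1$ gives the table in Section 1. The same rate governs learning.

**Theorem 3.** *In the setting of Theorem 2, the following hold for the risk conditional on the input.*

*(a) For any input, any $\lambda$-admissible loss, and any labels such that $\mathbf{Y}-\mathbb{E}\mathbf{Y}$ is $\tau$-subgaussian,*
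$$\mathbb{E}\sup_{h\in\mathcal{H}_J}\big[\overline L(h)-L(h,\mathbf{Y})\big]\lesssim\lambda\tau\,\rho(m,n).$$
*The same bound holds for the expected excess risk of empirical risk minimization.*

*(b) There is an input with the following property. For any, possibly randomized, learner that returns $\hat h\in\mathcal{H}_J$, there is a distribution of independent labels under which the Hamming risk satisfies*
$$\mathbb{E}\,\overline L(\hat h)-\min_{h\in\mathcal{H}_J}\overline L(h)\gtrsim\rho(m,n).$$

We first prove a general contraction inequality. A sequence of lemmas then verifies its hypotheses and prepares the lower bound.

### 3.1 Contraction for Marginal Inference

Applying (G1) directly to $\mu$ costs the Lipschitz constant of inference, which can have order $n$. We therefore write inference as an average of more stable computations.

**Definition 3.** Let $P_\theta\propto\exp\langle\theta,T\rangle$ be an exponential family on a finite set, with mean map $\mu$. A *$(\chi,A)$-surrogate* on a parameter set $K$ is a map $\Psi(\theta,y)$ such that, for all $\theta,\theta'\in K$ and all $y,y'$,

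1. $\mathbb{E}_\theta[\Psi(\theta,\xi)]=\mu(\theta)$;
2. $\|\Psi(\theta,y)-\Psi(\theta',y)\|\le\chi\|\theta-\theta'\|$;
3. $\|\Psi(\theta,y)-\Psi(\theta,y')\|\le A$.

These conditions imply that $\|\mu(\theta)-\mu(\theta')\|\le A+\chi\|\theta-\theta'\|$. The two KL divergences between $P_\theta$ and $P_{\theta'}$ sum to $\langle\theta-\theta',\mu(\theta)-\mu(\theta')\rangle$. Hence
$$\mathrm{KL}(P_\theta\|P_{\theta'})\le A\|\theta-\theta'\|+\chi\|\theta-\theta'\|^2.\tag{2}$$

**Theorem 4.** *If an exponential family on a finite set has a $(\chi,A)$-surrogate on a bounded set $K$, then, for a universal constant $C$,*
$$w(\mu(K))\le C\big(\chi\,w(K)+A^{4/3}w(K)^{1/3}\big).$$

**Proof** By approximation, assume that $K$ is finite. Let $W\triangleq w(K)$. We may assume that $A,W>0$, since otherwise (G1) gives the claim.

Take a $\delta$-net from (G2), and let $Q$ be the uniform mixture of the distributions indexed by the net. By (2), every $\theta\in K$ satisfies
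$$\mathrm{KL}(P_\theta\|Q)\lesssim W^2/\delta^2+A\delta+\chi\delta^2.$$
Choose $\delta\triangleq\min\{(W^2/A)^{1/3},(W^2/\chi)^{1/4}\}$, ignoring the second term if $\chi=0$. This gives
$$I\triangleq\max_{\theta\in K}\mathrm{KL}(P_\theta\|Q)\lesssim(AW)^{2/3}+\chi^{1/2}W.$$

Let $\hat\theta$ be a measurable function of $g$ that maximizes $\langle g,\mu(\theta)\rangle$ over $K$. Given $g$, draw $\xi\sim P_{\hat\theta}$. The mutual information between $g$ and $\xi$ is at most $\mathbb{E}\,\mathrm{KL}(P_{\hat\theta}\|Q)\le I$. Apply (G4) to the law of $g$ conditional on each value of $\xi$. This produces a standard Gaussian vector $g'$ that is *independent of $\xi$* and satisfies $\mathbb{E}\|g-g'\|^2\le2I$.

Fix a configuration $y_0$, and let $D(\theta,y)\triangleq\Psi(\theta,y)-\Psi(\theta,y_0)$. By condition 1,
$$w(\mu(K))=\mathbb{E}\langle g,\Psi(\hat\theta,y_0)\rangle+\mathbb{E}\langle g',D(\hat\theta,\xi)\rangle+\mathbb{E}\langle g-g',D(\hat\theta,\xi)\rangle.$$
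The first term is at most $\chi W$, by (G1). For the second, we take the supremum over $\theta$ and condition on $\xi$. Since $D(\cdot,\xi)$ is $2\chi$-Lipschitz, this term is at most $2\chi W$. By Cauchy–Schwarz, the third is at most
$$A\sqrt{2I}\lesssim A^{4/3}W^{1/3}+A\chi^{1/4}W^{1/2}.$$
Finally, $A\chi^{1/4}W^{1/2}=(\chi W)^{1/4}(A^{4/3}W^{1/3})^{3/4}\le\chi W+A^{4/3}W^{1/3}$. ■

The choice $\Psi(\theta,y)\triangleq T(y)$ is always available and has $\chi=0$. It yields a bound for arbitrary graphs, label sets and signs of the potentials.

**Corollary 1.** *For any exponential family on a finite set with $\max_y\|T(y)\|^2\le3N$, and any bounded $K$,*
$$w(\mu(K))/N\lesssim\big(w(K)/N\big)^{1/3},$$
*with a universal constant.*

### 3.2 Images and Networks

We return to the model of Section 2. Set $p_i\triangleq1$ for nodes, and define a matrix $B$, indexed by cliques and nodes, by $B_{c,i}\triangleq\sqrt{p_c}\,\mathbb{1}[i\in c]$. Since $\sum_{e\ni i}p_e\le4$, we have $\|Bz\|^2\le9\|z\|^2$. The first lemma reduces clique statistics to node statistics.

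**Lemma 1.** *For each clique $c$, the functions $(By)_c\pm T_c(y)$ are increasing in $y$. Under $P_\theta$ with $\theta\in\mathcal{K}$, possibly conditioned on some spins,*
$$|\mathrm{Cov}(T_c,T_{c'})|\le\big(B\,\mathrm{Cov}(\xi)B^\top\big)_{c,c'}.$$

**Proof** The functions $y_i\pm y_i$ and $y_i+y_j\pm y_iy_j$ are increasing. Write $U\triangleq B\xi$. For $s\in\{\pm1\}$, the FKG inequality gives
$$\begin{aligned}0&\le\mathrm{Cov}(U_c+T_c,\,U_{c'}+sT_{c'})+\mathrm{Cov}(U_c-T_c,\,U_{c'}-sT_{c'})\\&=2\,\mathrm{Cov}(U_c,U_{c'})+2s\,\mathrm{Cov}(T_c,T_{c'}).\qquad\blacksquare\end{aligned}$$

**Lemma 2.** *For any input and any real $b\ge1$, there is a $(\chi,A)$-surrogate on $\mathcal{K}$ with*
$$\chi\lesssim b^\gamma\qquad\text{and}\qquad A^2\lesssim Nb^{\gamma-1}.$$

**Proof** If $J>J_c$, take $\Psi(\theta,y)\triangleq T(y)$. Assume from now on that $J\le J_c$.

*Images.* Let $r\triangleq\lceil\sqrt b\rceil$. For a clique $c$, let $\Lambda_c$ be the set of nodes of the same image within $\ell_\infty$ distance $r$ of a node of $c$. Define
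$$\Psi_c(\theta,y)\triangleq\mathbb{E}_\theta[T_c(\xi)\mid\xi=y\text{ outside }\Lambda_c].$$
Condition 1 is the tower property.

For condition 3, write $\mathbb{E}^y$ for this conditional expectation, and $\mathbb{E}^\pm$ when $y\equiv\pm1$. Lemma 1 and FKG give
$$|\mathbb{E}^yT_c-\mathbb{E}^+T_c|\le\sum_{i\in c}(\mathbb{E}^+\xi_i-\mathbb{E}^y\xi_i)\le\sum_{i\in c}(\mathbb{E}^+\xi_i-\mathbb{E}^-\xi_i)\le4a_r.$$
In the last step, Theorem 1 removes the fields. Griffiths' inequalities then allow us to raise all couplings to $J$, add any lattice edges beyond the border of the image, and fix all spins farther than $r$ from $i$ to $+1$. There are at most $3N$ cliques, so we may take $A\triangleq8a_r\sqrt{3N}$. By (1), $A^2\lesssim Nb^{\gamma-1}$.

For condition 2, note that $\partial\Psi_c/\partial\theta_{c'}$ is the conditional covariance of $T_c$ and $T_{c'}$. The conditional covariance of $\xi_i$ and $\xi_j$ vanishes unless $i,j\in\Lambda_c$, in which case $k\triangleq\|i-j\|_\infty\le2r+1$. It is always at most 1, and for $k\ge2$ it is at most $a_{\lfloor k/2\rfloor-1}^2$. Indeed, Theorem 1 removes the fields, after which we may raise the couplings and fix all spins outside two nonadjacent boxes of radius $\lfloor k/2\rfloor-1$ around $i$ and $j$.

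Let $\Gamma$ be the symmetric matrix of these bounds, with $\Gamma_{ij}\triangleq0$ if $k>2r+1$ or if $i$ and $j$ lie in different images. It does not depend on $c$, $\theta$ or $y$. By Lemma 1, the Jacobian of $\Psi(\cdot,y)$ is dominated entrywise in absolute value by $B\Gamma B^\top$. We bound $\|\Gamma\|$ by its largest row sum. Since $\mathcal{K}$ is convex, we may take
$$\chi\triangleq9\Big(9+\sum_{k=2}^{2r+1}8k\,a_{\lfloor k/2\rfloor-1}^2\Big).$$
By (1), this is $\lesssim1$ if $J<J_c$, and $\lesssim r^{7/4}\lesssim b^{7/8}$ if $J=J_c$.

*Networks.* We use Glauber dynamics, whose cubic drift at criticality is familiar from the mean-field model [14]. Each node $i$ is updated at rate 1, and becomes $+1$ with probability $(1+\tanh f_i)/2$, where
$$f_i\triangleq\theta_i+\sum_{e=\{i,j\}}\sqrt{p_e}\,\theta_e\,\xi_j.$$
Let $\Psi(\theta,y)$ be the expectation of $T$ at time $t\triangleq\sqrt b$, starting from $y$. Condition 1 holds because $P_\theta$ is stationary.

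Couple the chains for $(\theta,y)$ and $(\theta',y')$ using the same clocks and the same uniform variables for updates. Let $\pi_i(s)$ be the probability that they disagree at node $i$ at time $s$. Then
$$\|\Psi(\theta,y)-\Psi(\theta',y')\|^2\le4\sum_i\pi_i(t)^2+4\sum_{e=\{i,j\}}p_e\big(\pi_i(t)+\pi_j(t)\big)^2\le12\|\pi(t)\|^2.\tag{3}$$
Let $\Pi$ be the symmetric matrix of edge scales. Its row sums, and hence its norm, are at most 1. Let $\zeta_i\triangleq|\theta_i-\theta_i'|+\sum_{e\ni i}\sqrt{p_e}|\theta_e-\theta_e'|$. By Cauchy–Schwarz, $\|\zeta\|\le2\|\theta-\theta'\|$.

We have $\mathbb{E}|f_i-f_i'|\le\zeta_i+2J(\Pi\pi)_i$ and $\frac12|\tanh f-\tanh f'|\le\tanh(|f-f'|/2)$. Since $\tanh$ is concave on $[0,\infty)$,
$$\dot\pi_i=-\pi_i+\tfrac12\mathbb{E}|\tanh f_i-\tanh f_i'|\le-\pi_i+\tanh\big(\zeta_i/2+J(\Pi\pi)_i\big).\tag{4}$$

If $y=y'$, then $\pi(0)=0$, and (4) implies
$$\tfrac12\tfrac{d}{ds}\|\pi\|^2\le-(1-J)\|\pi\|^2+\|\pi\|\,\|\theta-\theta'\|.$$
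Thus $\|\pi(t)\|\le\min\{t,(1-J)^{-1}\}\|\theta-\theta'\|$, and (3) gives $\chi\lesssim b^\gamma$.

If $\theta=\theta'$, then $\zeta=0$, and $z\triangleq\max_i\pi_i\le1$ has right derivative at most $-z+\tanh(Jz)$. For $J<1$, this gives $z(t)\le e^{-(1-J)t}$. For $J=1$, we use $\tanh z\le z-z^3/5$ on $[0,1]$ to obtain $z(t)^2\le(1+2t/5)^{-1}$. In both cases, (3) gives $A^2\lesssim Nb^{\gamma-1}$. ■

When there are many small examples, we also need the Lipschitz constant of exact inference.

**Lemma 3.** *For any input and any $\theta\in\mathcal{K}$, we have $\|\mathrm{Cov}_\theta(\xi)\|\lesssim n^\gamma$. Moreover, $\mu$ is Lipschitz on $\mathcal{K}$ with constant $\lesssim n^\gamma$.*

**Proof** The covariance is block diagonal over examples, so it suffices to bound it for $m=1$. Apply Lemma 2 with $b=n$, enlarging $\chi$ to be at least 1. Let $z$ be a unit vector supported on the node coordinates, and let $X\triangleq\langle z,T(\xi)-\mu(\theta)\rangle$. For every real $t$, we have $\theta+tz\in\mathcal{K}$. So, by (2),
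$$\ln\mathbb{E}_\theta e^{tX}=\mathrm{KL}(P_\theta\|P_{\theta+tz})\le A|t|+\chi t^2.$$
Taking $t=\pm(\chi+A^2)^{-1/2}$ gives $1+t^2\mathbb{E}X^2/2\le\mathbb{E}\cosh(tX)\le e^2$. Hence $\mathbb{E}X^2\le13(\chi+A^2)\lesssim n^\gamma$. The Jacobian of $\mu$ is $\mathrm{Cov}_\theta(T)$, whose norm is at most $9\|\mathrm{Cov}_\theta(\xi)\|$ by Lemma 1. ■

The lower bound is assembled from *blocks* of $b$ nodes. For images, a block is a $\sqrt b\times\sqrt b$ grid. For networks, it is a complete graph with $p_e=1/b$. Let $S$ be the sum of the spins in an isolated block. Let $\nu_b\triangleq\mathbb{E}[S^2]$ when the fields are zero and the couplings are $Jp_e$.

**Lemma 4.** $\nu_b\asymp b^{1+\gamma}$.

**Proof** The upper bound is Lemma 3 with $n=b$. Griffiths' inequality gives $\nu_b\ge b$. This settles the case $J<J_c$, and lets us assume that $b$ is large in the other cases.

A network block is a Curie–Weiss model. For $J=1$, the variable $S/b^{3/4}$ converges in law to the density proportional to $e^{-s^4/12}$. For $J>1$, $|S|/b$ converges in probability to a positive constant [10]. In both cases the lower bound follows.

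For critical images, [6, Theorem 1.1] states that $b^{1/8}\,\mathbb{E}[\xi_i\xi_j]$ converges to a positive continuous function of the rescaled positions. The convergence is uniform when these positions are bounded away from each other and from the boundary. A constant fraction of pairs therefore have correlation $\gtrsim b^{-1/8}$, and the remaining correlations are nonnegative. Thus $\nu_b\gtrsim b^{15/8}$.

For images with $J>J_c$, we recall the standard duality argument; see [12] for the random-cluster facts used. By Griffiths' inequalities, we may restrict to a box $[-4r,4r]^2$ with $r\asymp\sqrt b$. There, $\mathbb{E}[\xi_i\xi_j]$ is the probability that $i$ and $j$ are connected in the free random-cluster model. The dual model is subcritical. By comparison with wired boundary conditions and (1), a dual vertex in $[-3r,3r]^2$ is dual-connected to distance $k<r$ with probability $\lesssim e^{-ck}$.

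It follows that, with probability tending to 1, an open circuit in $[-3r,3r]^2$ surrounds $[-r,r]^2$. Now fix $i\in[-r,r]^2$. A dual circuit in $[-3r,3r]^2$ that surrounds $i+[-k_0,k_0]^2$ crosses the horizontal ray from $i$ at some distance $k\in[k_0,4r]$, and reaches distance $k/5$ from that crossing. For a large constant $k_0$, a union bound shows that there is no such circuit with probability at least $1/2$. If, in addition, all edges of $i+[-k_0,k_0]^2$ are open, then $i$ is connected to the boundary of $[-3r,3r]^2$.

All of these events are increasing and have probability bounded below. By FKG, any two nodes of $[-r,r]^2$ are connected with probability $\gtrsim1$. Thus $\nu_b\gtrsim b^2$. ■

### 3.3 Matching Bounds

**Proof** [Theorem 2, upper bound, and Theorem 3(a)] The potentials are linear in the weights, so
$$w(K_{\mathbf{x}})\le\mathbb{E}\Big\|\sum_ig_ix_i\Big\|+J\,\mathbb{E}\Big\|\sum_e\frac{g_ex_e}{\sqrt{p_e}}\Big\|\le(1+\sqrt2J)\sqrt N.$$
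Apply Theorem 4 and Lemma 2 with $b\triangleq N^{1/(2+\gamma)}$ to obtain
$$w(\mu(K_{\mathbf{x}}))\lesssim b^\gamma\sqrt N+(Nb^{\gamma-1})^{2/3}N^{1/6}=2b^\gamma\sqrt N.$$
Lemma 3 and (G1) also give $w(\mu(K_{\mathbf{x}}))\lesssim n^\gamma\sqrt N$. The set of predictions $H\triangleq\{h(\mathbf{x}):h\in\mathcal{H}_J\}$ is a coordinate projection of $\mu(K_{\mathbf{x}})$. Therefore,
$$w(H)\lesssim N\rho(m,n).\tag{5}$$
Negating $u$ negates the predictions, so $H=-H$. Then (G3) gives $\mathfrak{R}(\mathcal{H}_J,\mathbf{x})\lesssim\rho(m,n)$.

For Theorem 3(a), let $\psi(\hat y)\triangleq(\ell(-1,\hat y)-\ell(1,\hat y))/2$, which is $\lambda$-Lipschitz. Then
$$\overline L(h)-L(h,\mathbf{Y})=\frac1N\sum_i(Y_i-\mathbb{E}Y_i)\,\psi(h(\mathbf{x})_i).\tag{6}$$
The uniform bound follows from (G3), (G1) and (5). If $\hat h$ minimizes the empirical loss, then $\mathbb{E}L(\hat h,\mathbf{Y})\le\min_h\overline L(h)$. Its expected excess risk is therefore at most the expected supremum of (6). ■

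**Proof** [Theorem 3(b)] Let $b$ be the largest integer (for images, the largest perfect square) not exceeding $\min\{n,N^{1/(2+\gamma)}\}$. It is at least a quarter of this minimum. Pack the examples with $q\ge N/(4b)$ disjoint blocks, and let $\mathbf{e}_1,\dots,\mathbf{e}_q$ be the standard basis of $\mathbb{R}^q$. Give each node of block $k$ the feature $\mathbf{e}_k$, and each edge inside a block the feature $p_e\mathbf{e}_1$. All other features are zero. Under $h_{u,v}$, the blocks are independent, and block $k$ has uniform field $u_k$ and couplings $v_1p_e\le Jp_e$.

Let $M(t,v_1)$ be the expectation of $S$ in a block with field $t$. It is odd in $t$, and its derivative in $t$ is the variance of $S$. By Theorem 1 and Griffiths' inequalities, this variance is at most $\nu_b$. Every hypothesis therefore satisfies
$$\sum_{k=1}^qM(u_k,v_1)^2\le\nu_b^2\|u\|^2\le\nu_b^2.\tag{7}$$
Let $\epsilon\triangleq q^{-1/2}$, and let $\mathbb{E}^0$ refer to a zero-field block with $v_1=J$. We have $\ln\mathbb{E}^0e^{\epsilon S}=\int_0^\epsilon M(t,J)\,dt\le\nu_b/(2q)$. Hence
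$$M(\epsilon,J)=\frac{\mathbb{E}^0[S\sinh(\epsilon S)]}{\mathbb{E}^0[e^{\epsilon S}]}\ge c_0\,\epsilon\,\nu_b,\qquad c_0\triangleq e^{-\nu_b/(2q)}.\tag{8}$$
By Lemma 4, $\nu_b/q\lesssim b^{2+\gamma}/N\le1$, so $c_0\asymp1$.

Draw $s\in\{\pm1\}^q$ uniformly, and let $\eta\triangleq c_0/(6\sqrt b)$. Given $s$, let the labels be independent, with mean $\eta s_k$ in block $k$ and mean zero outside the blocks. The Hamming risk is
$$\overline L(h_{u,v})=\frac12-\frac{\eta}{2N}\sum_ks_kM(u_k,v_1).$$
By (8), the hypothesis with $u=\epsilon s$ and $v=J\mathbf{e}_1$ makes the sum at least $c_0\nu_b\sqrt q$.

We next bound the value of this sum for the learner. Let $Z_k$ be the sum of the labels in block $k$. The posterior mean of $s_k$ is $\hat s_k\triangleq\tanh(Z_k\operatorname{artanh}\eta)$. Since $\operatorname{artanh}\eta\le2\eta$,
$$\mathbb{E}\hat s_k^2\le4\eta^2(b+\eta^2b^2)\le8\eta^2b\le c_0^2/4.$$
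If the learner returns weights $(\hat u,\hat v)$, then (7) and Cauchy–Schwarz give
$$\mathbb{E}\sum_ks_kM(\hat u_k,\hat v_1)=\mathbb{E}\sum_k\hat s_kM(\hat u_k,\hat v_1)\le\tfrac12c_0\nu_b\sqrt q.$$
On average over $s$, and hence for some $s$, the expected excess risk is at least
$$\frac{\eta\,c_0\nu_b\sqrt q}{4N}\gtrsim\frac{\nu_b}{b\sqrt N}\gtrsim\frac{b^\gamma}{\sqrt N}\gtrsim\rho(m,n).\qquad\blacksquare$$

**Proof** [Theorem 2, lower bound] For the Hamming loss, $\psi(\hat y)=\hat y/2$. With the input fixed and the labels independent, classical symmetrization bounds the expected supremum of (6) by
$$\frac1N\,\mathbb{E}\sup_{h\in\mathcal{H}_J}\sum_i\sigma_iY_i\,h(\mathbf{x})_i\le\mathfrak{R}(\mathcal{H}_J,\mathbf{x}).$$
So the expected excess risk of empirical risk minimization is at most $\mathfrak{R}(\mathcal{H}_J,\mathbf{x})$. Applying Theorem 3(b) to this learner completes the proof. ■

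The construction above uses the edge features to disconnect the blocks. For a single critical image, the exponent $9/46$ already appears in the homogeneous model.

**Proposition 1.** *For images with $J=J_c$, $m=1$ and $n$ sufficiently large, there is an input in which every edge feature equals $\mathbf{e}_1$ and $\mathfrak{R}(\mathcal{H}_J,\mathbf{x})\gtrsim n^{-9/46}$.*

**Proof** Let $r\triangleq\lceil\kappa n^{4/23}\rceil$, for a constant $\kappa$ chosen below. Pack the image with $q\asymp n/r^2$ squares of side $4r+1$. Give the nodes of square $k$ the feature $\mathbf{e}_k$, and the remaining nodes the feature zero. Call the central square of side $2r+1$ in each square its *core*. Let $s_k$ be the sign of the sum of the $\sigma_i$ over core $k$. Choose $v\triangleq J_c\mathbf{e}_1$ and $u\triangleq\epsilon s$, where $\epsilon\triangleq q^{-1/2}\ge r/\sqrt n$.

The critical model on $\mathbb{Z}^2$ with uniform field $\epsilon\in(0,1]$ has magnetization at least $c\,\epsilon^{1/15}$ [4]. By FKG, so does any box with plus boundary conditions. For $i$ in core $k$, the box of radius $r$ around $i$ has uniform field $\epsilon s_k$. Conditioning outside this box and applying Theorem 1 and (1), we obtain
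$$s_k\,h_{u,v}(\mathbf{x})_i\ge c\,\epsilon^{1/15}-2a_r\ge\big(c\,\kappa^{1/15}-C\kappa^{-1/8}\big)n^{-1/46},$$
where $c,C>0$ are absolute constants. Fix $\kappa$ so that the right-hand side is at least $n^{-1/46}$.

By symmetry and Khintchine's inequality, $s_k\mathbb{E}[\sigma_i\mid s]\gtrsim1/r$ in core $k$, while $\mathbb{E}[\sigma_i\mid s]=0$ outside the cores. The cores cover a constant fraction of the image, so $\mathfrak{R}(\mathcal{H}_J,\mathbf{x})\gtrsim n^{-1/46}/r\asymp n^{-9/46}$. ■

## 4 Discussion

The rate $\mathrm{O}(1/\sqrt{mn})$ proposed in [15] rests on three conditions: low complexity, collective stability and weak dependence. Theorem 3(b) uses a deterministic input and independent labels, so its coupling matrix is the identity. For $J\ge J_c$, no refinement of the analysis, and no other choice of learner within $\mathcal{H}_J$, can recover that rate uniformly in $m$, $n$ and $d$.

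Our results also show how much instability costs. For images, the uniform collective stability $\beta$ of $\mathcal{H}_J$, with respect to one node feature, has order $n^\gamma$. The upper bound is the row sum of $\Gamma$ in Lemma 2 with $b=n$, and is trivial when $\gamma=1$. For the lower bound, place a field of $\pm1$ at a single node and apply Lemma 4. Theorem 2 thus reads
$$\sup_{\mathbf{x}}\mathfrak{R}(\mathcal{H}_J,\mathbf{x})\asymp\frac{\min\{\beta,\ (mn)^{\gamma/(2+\gamma)}\}}{\sqrt{mn}}.$$
When $m\ge n^{1+\gamma}$, the stability term $\beta/\sqrt{mn}$ in [15] has the correct order. For one image with $J\ge J_c$, that term diverges, yet the conditional risk still converges uniformly at a polynomial rate. Above criticality, associative models on a grid attain the bound of Corollary 1, so the exponent $1/3$ there is optimal.

The lower bounds use a feature dimension that grows with the sample, such as $d\asymp n^{2/3}$ for one example above criticality. Some growth is necessary. The predictions are Lipschitz in the weights with a constant polynomial in $N$, so a covering argument gives $\mathfrak{R}(\mathcal{H}_J,\mathbf{x})\lesssim\sqrt{d\ln(2N)/N}$.

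Several questions remain open. Theorem 2 bounds the complexity for every input, but Theorem 3 does not control the additional error due to random inputs. Theorem 3(b) does not cover learners that predict outside the class. Finally, we do not know the critical rate for grids of higher dimension, or for general bounded-degree graphs at their uniqueness threshold.

## References

[1] M. Aizenman, D. Barsky, and R. Fernández. The phase transition in a general class of Ising-type models is sharp. *Journal of Statistical Physics*, 47, 1987.

[2] R. Bauerschmidt and B. Dagallier. Log-Sobolev inequality for near critical Ising models. *Communications on Pure and Applied Mathematics*, 77, 2024.

[3] J. Bento and A. Montanari. Which graphical models are difficult to learn? In *Advances in Neural Information Processing Systems 22*, 2009.

[4] F. Camia, C. Garban, and C. Newman. The Ising magnetization exponent on $\mathbb{Z}^2$ is 1/15. *Probability Theory and Related Fields*, 160, 2014.

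[5] J. Chazottes, P. Collet, C. Külske, and F. Redig. Concentration inequalities for random fields via coupling. *Probability Theory and Related Fields*, 137, 2007.

[6] D. Chelkak, C. Hongler, and K. Izyurov. Conformal invariance of spin correlations in the planar Ising model. *Annals of Mathematics*, 181, 2015.

[7] C. Cortes, V. Kuznetsov, M. Mohri, and S. Yang. Structured prediction theory based on factor graph complexity. In *Advances in Neural Information Processing Systems 29*, 2016.

[8] Y. Dagan, C. Daskalakis, N. Dikkala, and S. Jayanti. Learning from weakly dependent data under Dobrushin's condition. In *Conference on Learning Theory*, 2019.

[9] J. Ding, J. Song, and R. Sun. A new correlation inequality for Ising models with external fields. *Probability Theory and Related Fields*, 186, 2023.

[10] R. Ellis. *Entropy, Large Deviations, and Statistical Mechanics*. Springer, 1985.

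[11] S. Friedli and Y. Velenik. *Statistical Mechanics of Lattice Systems*. Cambridge University Press, 2017.

[12] G. Grimmett. *The Random-Cluster Model*. Springer, 2006.

[13] S. Kakade, K. Sridharan, and A. Tewari. On the complexity of linear prediction: Risk bounds, margin bounds, and regularization. In *Advances in Neural Information Processing Systems 21*, 2008.

[14] D. Levin, M. Luczak, and Y. Peres. Glauber dynamics for the mean-field Ising model: Cut-off, critical power law, and metastability. *Probability Theory and Related Fields*, 146, 2010.

[15] B. London, B. Huang, and L. Getoor. Improved generalization bounds for large-scale structured prediction. In *NIPS Workshop on Algorithmic and Statistical Approaches for Large Social Networks*, 2012.

[16] B. London, B. Huang, and L. Getoor. Stability and generalization in structured prediction. *Journal of Machine Learning Research*, 17, 2016.

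[17] B. London, B. Huang, B. Taskar, and L. Getoor. Collective stability in structured prediction: Generalization from one example. In *International Conference on Machine Learning*, 2013.

[18] R. Mukherjee, S. Mukherjee, and M. Yuan. Global testing against sparse alternatives under Ising models. *Annals of Statistics*, 46, 2018.

[19] W. Mustafa, Y. Lei, A. Ledent, and M. Kloft. Fine-grained generalization analysis of structured output prediction. In *International Joint Conference on Artificial Intelligence*, 2021.

[20] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *International Conference on Artificial Intelligence and Statistics*, 2016.

[21] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

[22] B. Taskar, V. Chatalbashev, and D. Koller. Learning associative Markov networks. In *International Conference on Machine Learning*, 2004.

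[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[24] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.
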